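# A Complexity Trichotomy for Monotone Hammerstein Type Equations in Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of two monotone mappings $F:X\to X^*$ and $K:X^*\to X$ a deterministic method needs to reach $\|u+KFu\|\le\varepsilon$, given their modulus of continuity and a bound $R$ on the norm of a solution. Other computation is not counted. For a real Banach lattice $X$, this number is finite for every modulus, $R$ and $\varepsilon$ if and only if $X$ or $X^*$ has finite cotype. Reflexivity is neither necessary nor sufficient. For a fixed, sufficiently large Lipschitz constant and large $R/\varepsilon$, there are exactly three possibilities: the number is infinite, or lies between $cR/\varepsilon$ and a power of $R/\varepsilon$, or is at most $\exp(C(\log\log(R/\varepsilon))^2)$. Infinite-dimensional Hilbert spaces belong to the second class, whereas $L^1$, $L^\infty$ and $C(\Omega)$ belong to the third. The finite bound extends to split equality Hammerstein type problems.

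*2020 Mathematics Subject Classification.* 47H05, 47H30, 47J25, 46B42, 68Q25.

*Key words and phrases.* Hammerstein type equation, monotone mapping, uniform continuity, Banach lattice, cotype, oracle complexity.

## 1. Introduction

Throughout, $X$ denotes a real Banach space and $X^*$ its dual. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We say that a mapping $A:X\to X^*$

(a) is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;

(b) *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.

The same terms apply to mappings from $X^*$ to $X$. Having a modulus is equivalent to uniform continuity.

We consider the Hammerstein type equation
$$u+KFu=0,\tag{1.1}$$
with $F:X\to X^*$ and $K:X^*\to X$ monotone. Its model is the integral equation
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=w(x).\tag{1.2}$$
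For a bounded kernel the natural spaces are $L^\infty$ and $L^1$. For the existence theory see Brezis and Browder [4].

In 2005, Chidume and Zegeye [5] gave a strongly convergent explicit iteration for (1.1) in Hilbert spaces. In 2016, Uba *et al.* [24] treated uniformly convex and uniformly smooth spaces. Both results restrict the steps by an unspecified constant $\gamma_0$. In 2019, Daman *et al.* [6] avoided this constant for Lipschitz mappings in $2$-uniformly convex and uniformly smooth spaces.

In 2023, Belay, Zegeye and Boikanyo [2] asked for a method that works for uniformly continuous mappings in general reflexive spaces and involves no such constant. They proposed an inertial algorithm for a split equality version of (1.1). Their hypotheses include a function $g$ such that both $g$ and $g^*$ are strongly convex. Its Bregman distance is then comparable to the squared norm, so $X$ has type $2$ and cotype $2$. By Kwapień's theorem [7], $X$ is isomorphic to a Hilbert space. Their convergence theorem also gives no bound on the number of steps.

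The dimension-free bounds for general monotone problems that are known to us come from mirror descent and its refinements [18, 20], which rest on uniform convexity. On $\ell_1^d$ and $\ell_\infty^d\times\ell_1^d$, the available bounds contain $\log d$ even for bilinear problems [13, 22]. Recent nearly sharp bounds for nonlinear equations, such as [21], are Euclidean. This suggests a quantitative form of the question in [2].

**Question 1.1.** In which function spaces can (1.1) be solved to a given accuracy with a number of evaluations fixed in advance by the modulus of continuity and the size of a solution? How large must that number be?

Let $N_X(\omega,R,\varepsilon)$ be the least $N\le\infty$ with the following property. Some deterministic method makes at most $N$ adaptive evaluations of $F$ and $K$, and returns $u$ with $\|u+KFu\|\le\varepsilon$, whenever $F$ and $K$ are monotone with modulus $\omega$ and (1.1) has a solution of norm at most $R$. As in [20], operations on known data are free. For $\omega(s)=Ls$ with $L\ge1$, this number depends only on $L$ and $t=R/\varepsilon$, and we write $N_X(L,t)$.

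Our purpose is to answer Question 1.1 for all Banach lattices. Say that $X$ *contains uniformly complemented Euclidean spaces* if the identities of all $\ell_2^n$ factor through $X$ by operators of uniformly bounded norm. Theorem 3.4 gives the following classification for large $L$ and $t$, with constants depending on $X$ and $L$.

| Banach lattice $X$ | $N_X(L,t)$ | Examples |
|---|---|---|
| Neither $X$ nor $X^*$ has finite cotype | infinite | $L^1\oplus L^\infty$, some reflexive spaces |
| One of them has, and $X$ contains uniformly complemented Euclidean spaces | between $ct$ and $Ct^a$ | $L^p$ for $1<p<\infty$, $L^1(L^2)$ |
| One of them has, and $X$ does not contain them | at most $\exp(C(\log\log t)^2)$ | $L^1$, $L^\infty$, $C(\Omega)$, $c_0$ |

In the last two cases $N_X(\omega,R,\varepsilon)$ is finite for every modulus. No compactness, symmetry, angle-boundedness or strong monotonicity is assumed.

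Two structural facts drive the proofs. First, if a lattice has a dual of finite cotype, then its uniformly continuous monotone mappings send balls to sets that are relatively weakly compact in a uniform way (Lemma 3.2). This replaces uniform convexity. Second, in the third case the approximate solutions of a Lipschitz equation lie near an affine subspace of bounded dimension (Lemma 3.5).

Several ideas come from earlier work. Lemma 3.1 is a monotone counterpart of Hájek's results on smooth functions on $c_0$ [10]. It uses Kalton's interlacing [12] with a symmetrization of the kind used in [3]. The chains of Section 2 are due to James [11], and their use as a stopping argument resembles the analysis of games in [1]. Obtaining a separating half-space from an inexact resolvent follows Solodov and Svaiter [23]. We also adapt Lindenstrauss's linearization [16], the random projections of Figiel and Tomczak-Jaegermann [8], and the method of centroids [15].

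## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $B_Z$ for the unit ball of $Z$. A space $Z$ has *finite cotype* if, for some $q<\infty$ and $C$,
$$\Big(\sum\|z_i\|^q\Big)^{1/q}\le C\Big(\mathbb E\Big\|\sum\epsilon_iz_i\Big\|^2\Big)^{1/2}$$
for all finite families, where the $\epsilon_i$ are independent random signs. Finite cotype passes to biduals and ultrapowers. By duality and local reflexivity, $Z$ contains uniformly complemented Euclidean spaces if and only if $Z^*$ does.

**Lemma 2.1** ([17, vol. II, Sections 1.c–1.f]). *Let $Z$ be a Banach lattice.*

(i) *For $y_1,\dots,y_n\in Z^*$,*
$$\big\|\max|y_i|\big\|=\sup\Big\{\sum\langle y_i,h_i\rangle:\Big\|\sum|h_i|\Big\|\le1\Big\},$$
$$\Big\|\Big(\sum|y_i|^2\Big)^{1/2}\Big\|=\sup\Big\{\sum\langle y_i,h_i\rangle:\Big\|\Big(\sum|h_i|^2\Big)^{1/2}\Big\|\le1\Big\}.$$

(ii) (Maurey) *If $Z$ has finite cotype, then $(\mathbb E\|\sum\xi_iz_i\|^2)^{1/2}\le C_Z\|(\sum|z_i|^2)^{1/2}\|$ for independent signs or standard Gaussian variables $\xi_i$.*

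(iii) (Krivine) *Every bounded linear $T$ between Banach lattices satisfies $\|(\sum|Tz_i|^2)^{1/2}\|\le2\|T\|\,\|(\sum|z_i|^2)^{1/2}\|$.*

(iv) *If $Z$ contains no copy of $c_0$, then it is weakly sequentially complete.*

**Lemma 2.2** ([7, 14, 17]).

(i) (Maurey–Pisier) *A Banach space without finite cotype contains a $2$-isomorphic copy of every $\ell_\infty^n$.*

(ii) (Dvoretzky) *For each $n$, every normed space of sufficiently large dimension contains a $2$-isomorphic copy of $\ell_2^n$.*

(iii) (Chevet) *Let $\beta:\ell_2^n\to Z$ be linear, $g$ a standard Gaussian vector, and $G$ an $n\times m$ standard Gaussian matrix. Then $\mathbb E\|\beta G\|\le2(\mathbb E\|\beta g\|+\sqrt m\,\|\beta\|)$.*

(iv) (Rosenthal) *A bounded sequence has a subsequence that is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$.*

**Lemma 2.3** ([9]). *A convex subset of a finite-dimensional convex body that omits the centroid has at most $1-1/e$ times the volume of the body.*

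**Lemma 2.4** ([19]). *There is $c>0$ such that, for every $N\ge1$, the following holds in Euclidean spaces of sufficiently large dimension. For each deterministic method that is given $b$ and uses $N$ products with $M$ and $M^T$, there are $M$ and $b=Mx^*$, with $\|M\|\le1$ and $\|x^*\|\le1$, for which its output satisfies $\|Mx-b\|\ge c/N$.*

**Definition 2.1.** A finite or infinite sequence $(y_i)$ is a *$\theta$-chain* if
$$\operatorname{dist}\big(\operatorname{conv}\{y_i:i\le k\},\operatorname{conv}\{y_i:i>k\}\big)\ge\theta\quad\text{for all }k.$$

To treat $X$ and $X^*$ symmetrically, we use two Banach spaces $U$ and $V$, one of which is the dual of the other. The pairing is written $\langle v,u\rangle$.

**Lemma 2.5.** *Let $F:U\to V$ and $K:V\to U$ be monotone with modulus $\omega$. Suppose that $v_i=Fu_i$, $\|u_i+Kv_i\|\le\rho$ and $\|v_i-v_j\|\le D$. Then every convex combination $(\bar u,\bar v)$ of the pairs $(u_i,v_i)$ satisfies, for all $\tau>0$,*
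$$\max\{\|F\bar u-\bar v\|,\ \|\bar u+K\bar v\|\}\le\rho+\omega(\tau)+\rho D/\tau.$$

*Proof.* The numbers $\langle v_i-v_j,u_i-u_j\rangle$ and $\langle v_i-v_j,Kv_i-Kv_j\rangle$ are nonnegative, and their sum is at most $2\rho D$. If $p_i$ are the weights, it follows that
$$\sum_ip_i\langle v_i,u_i-\bar u\rangle=\tfrac12\sum_{i,j}p_ip_j\langle v_i-v_j,u_i-u_j\rangle\le\rho D.$$
For $h\in B_U$, average the inequalities $\langle F(\bar u+\tau h)-v_i,\bar u+\tau h-u_i\rangle\ge0$. This gives $\langle\bar v-F(\bar u+\tau h),h\rangle\le\rho D/\tau$, so $\|F\bar u-\bar v\|\le\omega(\tau)+\rho D/\tau$. The same argument bounds $\|K\bar v-\sum p_iKv_i\|$. Finally, $\|\bar u+\sum p_iKv_i\|\le\rho$. □

## 3. Main result

The algorithms are analysed under the following hypotheses.

**Conditions**

(C1) $U$ and $V$ are Banach lattices, and $V=U^*$ or $U=V^*$.

(C2) $V$ has finite cotype.

(C3) $F:U\to V$ and $K:V\to U$ are monotone with modulus $\omega$.

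In both cases of (C1), $V$ is a sublattice of $U^*$. By (C2), $U^*$ has finite cotype.

**Lemma 3.1.** *Assume (C1) and (C2). For every modulus $\omega$ and $\theta>0$ there is $n$ with the following property. Let $F:U\to V$ be monotone with modulus $\omega$ and $F0=0$. Let $u_1,\dots,u_n\in B_U$, and let $h_1,\dots,h_n\in U$ satisfy*
$$\Big\|\sum a_ih_i\Big\|\le\max|a_i|\quad\text{for all }a\in\mathbb R^n.\tag{3.1}$$
*Then $\langle Fu_i,h_i\rangle<\theta$ for some $i$.*

*Proof.* By (C2), there is $k$ such that any $k$ vectors in $V$ of norm at least $\theta/2$ have a signed sum of norm greater than $\omega(1)+1$. Put
$$\delta=\min\{\theta/4,\,1/(6k)\},\qquad T=\omega(1)/\delta.$$
Choose $m$ with $12\omega(2T/m)\le\delta$, and let $n=4^m+k$. By (3.1), $\sum_i|\langle y,h_i\rangle|\le\|y\|$ for $y\in V$.

The two numbers $\langle F(\pm Th_i),\pm h_i\rangle$ are nonnegative. Call $i$ *flat* if both are at most $\delta$. We first show that at least $k$ indices are flat.

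Otherwise we may assume that none of the first $d=4^m$ indices is flat. The mapping
$$F_0:\ell_\infty^d\to\ell_1^d,\qquad (F_0z)_i=\Big\langle F\Big(\sum_{j\le d}z_jh_j\Big),h_i\Big\rangle,$$
is monotone with modulus $\omega$. So is the average $\Phi$ of $g^{-1}F_0g$ over all signed permutations $g$. Since $\Phi$ commutes with signed permutations, $\Phi z$ is constant on each level set of $z$ and vanishes where $z$ does. In particular, $\Phi(Te_1)=ae_1$ with $a>\delta/2$.

Take disjoint sets of coordinates $I_0=\{1\},I_1,\dots,I_{2m-1}$ with $|I_l|=2^l$. On $I_l$ put
$$z=2T\big(1-\lfloor l/2\rfloor/m\big),\qquad z'=2T\big(1-\lceil l/2\rceil/m\big),$$
and let both vectors vanish elsewhere. Let $\gamma_{2j+1}$ be the value of $\Phi z$ on $I_{2j}\cup I_{2j+1}$. Let $\gamma_{2j}$ be the value of $\Phi z'$ on $I_{2j-1}\cup I_{2j}$, where $I_{-1}=I_{2m}=\emptyset$. Then $\gamma_{2m}=0$, and therefore
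$$\|\Phi z\|_1\le\frac32\sum_{l<2m}2^l|\gamma_l|\le3\sum_{l<2m}2^l|\gamma_l-\gamma_{l+1}|=3\|\Phi z-\Phi z'\|_1\le3\omega(2T/m).$$
Monotonicity gives $aT\le\langle\Phi z,z-Te_1\rangle\le2T\|\Phi z\|_1$. Hence $a\le\delta/2$, a contradiction.

Now fix $k$ flat indices, and put $y_i=-F(Th_i)/T$ and $y_i'=F(-Th_i)/T$. For $u\in B_U$, monotonicity between $u$ and $\pm Th_i$ yields
$$\langle y_i',u\rangle-2\delta\le\langle Fu,h_i\rangle\le\langle y_i,u\rangle+2\delta.\tag{3.2}$$
Thus $\|y_i-y_i'\|\le4\delta$, and $|\langle Fu,h_i\rangle-\langle y_i,u\rangle|\le6\delta$ on $B_U$. Every signed sum of these $y_i$ consequently has norm at most $\omega(1)+6k\delta\le\omega(1)+1$. By the choice of $k$, some $\|y_i\|<\theta/2$. For this index (3.2) gives $\langle Fu_i,h_i\rangle<\theta$. □

**Lemma 3.2.** *Assume (C1) and (C2). For every modulus $\omega$ and $R,\theta>0$, there is $n$ such that $\operatorname{conv}F(B)$ contains no $\theta$-chain of length $n$, whenever $F:U\to V$ is monotone with modulus $\omega$ and $B$ is a ball of radius $R$.*

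*Proof.* After translation and scaling, assume $B=B_U$ and $F0=0$. All $o(n)$ terms below are uniform in $F$ and in the points chosen.

Let $y_1,\dots,y_n\in F(B_U)$, and suppose $\|\max|y_i|\|>\delta n$. Lemma 2.1(i) gives vectors satisfying (3.1) with $\sum\langle y_i,h_i\rangle>\delta n$. At least $\delta n/(2\omega(1))$ of the terms are at least $\delta/2$. By Lemma 3.1 this is impossible for large $n$. Hence $\|\max|y_i|\|=o(n)$.

For every $s>0$ we have $2(\sum|y_i|^2)^{1/2}\le s\sum|y_i|+s^{-1}\max|y_i|$. Lemma 2.1(ii) therefore gives
$$\mathbb E\Big\|\sum_{i\le n}\epsilon_iy_i\Big\|=o(n).\tag{3.3}$$
By convexity in each variable, (3.3) also holds for $y_i\in\operatorname{conv}F(B_U)$.

Suppose that $\theta$-chains of every length occur, possibly for different $F$. They define a bounded infinite $\theta$-chain in an ultrapower of $V$, all of whose subsequences satisfy (3.3). No subsequence is equivalent to the basis of $\ell_1$. The ultrapower is a lattice of finite cotype, so Lemmas 2.2(iv) and 2.1(iv) give a weakly convergent subsequence. By Mazur's theorem, its limit is within $\theta/3$ of the convex hull of some initial segment, and also of the convex hull of the remaining terms. This contradicts Definition 2.1. □

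For $u\in U$ define the *cut*
$$H(u)=\{v\in V:\langle Fu-v,u+KFu\rangle\ge0\}.$$
If $u^*+KFu^*=0$ and $v^*=Fu^*$, then $v^*$ belongs to every cut, because
$$\langle Fu-v^*,u+KFu\rangle=\langle Fu-v^*,u-u^*\rangle+\langle Fu-v^*,KFu-Kv^*\rangle\ge0.\tag{3.4}$$

During a computation, $P$ denotes the intersection of the cuts obtained so far. Let $Q\subset V$ be convex and $\sigma(V,U)$-closed, with diameter at most $r$. An *$(r,\rho)$-search* of $Q$ is a procedure that ends in one of two ways:

- it *eliminates* $Q$, meaning that $Q\cap P=\emptyset$;
- it returns $u$ with $\operatorname{dist}(Fu,Q)\le\rho$ and $\|u+KFu\|\le\rho$.

No solution is assumed to exist here, and the empty set is eliminated at no cost. Put $\omega_r(s)=\omega(rs)/r$. The first algorithm performs a coarse search.

---

**Algorithm 3.1**

**Initialization:** Given a nonempty $Q$ and $r$ as above, choose $v_0\in Q$ and put $u_0=-Kv_0$. Replace $F,K,Q,\omega$ by
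$$\frac{F(u_0+r\,\cdot)-v_0}{r},\qquad\frac{K(v_0+r\,\cdot)+u_0}{r},\qquad\frac{Q-v_0}{r},\qquad\omega_r.$$
Now $0\in Q$, $\operatorname{diam}Q\le1$ and $K0=0$. Set
$$\eta=\omega(1),\qquad\lambda=1200\eta,\qquad M=2+\omega(200\eta).$$
If $\|F0\|>M$, rescale once more in the same way, with $u_0=v_0=0$ and factor $\|F0\|/M$, so that $\|F0\|=M$. Keep $\omega$, which remains a modulus for $F$ and $K$ by concavity. Define
$$h(u)=\sup_{v\in Q}\langle v,-u\rangle+\frac{\|u\|^2}{2\lambda},\qquad\varphi(y,u)=\langle Fy,y-u\rangle+h(y)-h(u),$$
$$R_1=2\lambda M,\qquad R_2=R_1+\lambda(M+\omega(R_1)),\qquad\Lambda=3M+\omega(R_2)+1.$$
Choose $\tau\in(0,1]$ with $2R_2\omega(2R_2\tau)\le\eta/2$. Put $\theta=\tau\eta/4$, $\mathcal T=\{0\}$ and $n=1$.

**Step 1:** Choose $u_n$ with $\varphi(y,u_n)\ge0$ for all $y\in\mathcal T$.

**Step 2:** Evaluate $F$ on a smallest $(\theta/\Lambda)$-net of $\operatorname{conv}\{u_1,\dots,u_n\}$. If a net point $w$ satisfies
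$$\langle Fw,w\rangle+h(w)+\tfrac\lambda2\operatorname{dist}(Fw,Q)^2\le\eta,\tag{3.5}$$
return $u=w$ and its cut, in the original variables.

**Step 3:** Otherwise, for each net point $w$ choose $y\in R_2B_U$ with
$$\langle Fw,w-y\rangle+h(w)-h(y)>\eta.\tag{3.6}$$
Evaluate $F$ at $y_w=w+\tau(y-w)$ and add $y_w$ to $\mathcal T$. Increase $n$ by one and return to Step 1.

---

**Lemma 3.3.** *Under (C1)–(C3), Algorithm 3.1 is well defined, and its number of evaluations is bounded in terms of $U,V$ and $\omega_r$ alone. Its output satisfies either $H(u)\cap Q=\emptyset$ or*
$$\operatorname{dist}(Fu,Q)\le r/16,\qquad\|u+KFu\|\le201\,\omega(r).\tag{3.7}$$

*Proof.* We work in the normalized variables.

*The steps are possible.* Monotonicity gives $\varphi(y,y')+\varphi(y',y)\ge0$. By the minimax theorem there is a probability vector $p$ on $\mathcal T$ with $\sum_{y'}p_{y'}\varphi(y,y')\ge0$ for every $y\in\mathcal T$. Since $\varphi(y,\cdot)$ is concave, $\sum p_{y'}y'$ is admissible in Step 1. For any admissible $u_n$, the inequality for $y=0$ gives
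$$\|u_n\|^2/(2\lambda)\le h(u_n)\le M\|u_n\|,$$
so $\|u_n\|\le R_1$.

For Step 3, put $d=\operatorname{dist}(Fw,Q)\le M+\omega(R_1)$. Since $Q$ is bounded, convex and $\sigma(V,U)$-closed, separation gives
$$d=\sup_{x\in B_U}\Big(\langle Fw,x\rangle-\sup_{v\in Q}\langle v,x\rangle\Big).$$
If (3.5) fails, then $y=-\lambda dx$ satisfies (3.6) when $x$ nearly attains this supremum.

*The number of rounds is bounded.* By (3.6), convexity of $h$ and the choice of $\tau$,
$$\varphi(y_w,w)\le\tau\big(\langle Fy_w,y-w\rangle+h(y)-h(w)\big)\le-2\theta.$$
The concave functions $\varphi(y_w,\cdot)$ are $\Lambda$-Lipschitz on $R_1B_U$. After a completed round $n$, their minimum is therefore at most $-\theta$ on $\operatorname{conv}\{u_1,\dots,u_n\}$. By the minimax theorem, some convex combination $\varphi_n$ of them is at most $-\theta$ on this set. It has the form
$$\varphi_n(u)=c_n-\langle f_n,u\rangle-h(u),\qquad f_n\in\operatorname{conv}F(R_2B_U),$$
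where $|c_n|$ is bounded in terms of $\omega$.

For $n<j\le m$ we have $\varphi_n(u_j)\ge0$ and $\varphi_m(u_j)\le-\theta$. Hence
$$\langle f_m-f_n,u_j\rangle\ge\theta+c_m-c_n.$$
Thus the $f_n$ for which $c_n$ lies in a given interval of length $\theta/2$ form a $\theta/(2R_1)$-chain. Lemma 3.2 bounds the number of rounds. The size of each net is bounded in terms of $n$ and $\omega$.

*The output has the stated property.* Put $f=Fu$ and $d=\operatorname{dist}(f,Q)$. By (3.5),
$$\langle v-f,u\rangle\ge\frac\lambda2d^2+\frac{\|u\|^2}{2\lambda}-\eta\quad\text{for all }v\in Q.\tag{3.8}$$
Also $\|v-f\|\le d+1$ and $\|Kf\|\le(d+1)\eta$. If $d\ge1/16$, then
$$\langle v-f,u+Kf\rangle\ge\eta\big(600d^2-1-(d+1)^2\big)>0$$
on $Q$, so $H(u)\cap Q=\emptyset$.

If $d<1/16$, let $\|v-f\|\to d$ in (3.8). We obtain
$$\|u\|\le2\lambda d+\sqrt{2\lambda\eta}\le199\eta,\qquad\|u+Kf\|\le201\eta.$$
Moreover, $\|F0\|\le\|f\|+\omega(\|u\|)<M$. So the second rescaling did not occur in this case, and (3.7) follows. □

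The second algorithm reaches any prescribed accuracy.

---

**Algorithm 3.2**

**Initialization:** The input is $Q,r,\rho$. If $Q$ is empty, stop. If $\max\{r,201\omega(r)\}\le\rho$, apply Algorithm 3.1 and stop. Otherwise put $n=1$.

**Step 1:** Let $Q_n=Q\cap P$, and stop if it is empty. Apply Algorithm 3.1 to $Q_n$ and $r$, obtaining $u_n$ and its cut. If this cut misses $Q_n$, stop. Otherwise put $v_n=Fu_n$.

**Step 2:** For each point $w$ of a smallest $(r/16)$-net of $\operatorname{conv}\{v_1,\dots,v_n\}$, apply Algorithm 3.2 to $Q\cap B(w,r/4)$, $r/2$ and $\rho$. If one of these calls returns a point, return that point. Otherwise increase $n$ by one and return to Step 1.

---

**Theorem 3.1.** *Under (C1)–(C3), Algorithm 3.2 is an $(r,\rho)$-search whose number of evaluations is bounded in terms of $U,V,\omega,r,\rho$. If $\omega(s)=Ls$ and $r\ge\rho$, this number is at most $C(r/\rho)^a$, where $C$ and $a$ depend only on $U,V,L$.*

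*Proof.* The initial case is Lemma 3.3. Assume inductively that the recursive calls are searches. Then each stopping rule has one of the two permitted outcomes, and it remains to count the rounds.

By (3.7), $\operatorname{dist}(v_n,Q_n)\le r/16$. For a fixed $v_0\in Q$, we also have $\|u_n+Kv_0\|\le203\omega(r)$.

If round $n$ is completed, then $Q_{n+1}$ misses every ball $B(w,r/4)$ used in that round. Its distance from $\operatorname{conv}\{v_1,\dots,v_n\}$ is therefore at least $3r/16$. All later $v_j$ lie within $r/16$ of the convex set $Q_{n+1}$, and so do their convex combinations. Hence $(v_n)$ is an $(r/8)$-chain in the image under $F$ of a ball of radius $203\omega(r)$.

After scaling by $r$, Lemma 3.2 bounds the number of rounds, and hence the sizes of the nets, in terms of $U,V,\omega_r$. The worst-case cost $E(r)$ thus satisfies
$$E(r)\le A(U,V,\omega_r)\big(1+E(r/2)\big).$$
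Finitely many halvings reach the initial case. If $\omega(s)=Ls$, then $\omega_r=\omega$ for all $r$, and there are at most $1+\log_2(201Lr/\rho)$ halvings. This gives the polynomial bound. □

For a faster method we add one hypothesis.

(C4) $U$ does not contain uniformly complemented Euclidean spaces.

**Lemma 3.4.** *Assume (C1), (C2) and (C4). For every $\Lambda>0$ there is $k$ such that no linear $T:U\to U^*$ with $\|T\|\le\Lambda$ satisfies $\|Tx\|\ge\|x\|$ on a $k$-dimensional subspace.*

*Proof.* Suppose otherwise. The constants $c,C$ below depend only on $U$ and $\Lambda$, and $|\cdot|_2$ is the Euclidean norm. By Lemma 2.2(ii), for every $n$ there are such a $T$ and a linear $\alpha:\ell_2^n\to U$ with $\|\alpha\|\le2$ and $\|T\alpha\xi\|\ge|\xi|_2$.

Lemma 2.1(ii) gives $\|(\sum|T\alpha e_i|^2)^{1/2}\|\ge c\sqrt n$. By Lemma 2.1(i), there are $h_i\in U$ with
$$\sum\langle T\alpha e_i,h_i\rangle=n,\qquad\Big\|\Big(\sum|h_i|^2\Big)^{1/2}\Big\|\le C\sqrt n.$$
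Define $\beta:\ell_2^n\to U^*$ by $\langle\beta e_i,x\rangle=\langle Tx,h_i\rangle$. Apply Lemma 2.1(iii) to the transpose of $T$, and then Lemma 2.1(ii). For a standard Gaussian vector $g$, this gives
$$\mathbb E\|\beta g\|^2\le Cn,\qquad\|\alpha^*\beta\|_{HS}^2=\mathbb E|\alpha^*\beta g|_2^2\le Cn.\tag{3.9}$$
Also $\operatorname{tr}(\alpha^*\beta)=n$.

Fix $m$, and take a maximal orthonormal family $f_1,\dots,f_l$ with $\|\beta f_j\|>\sqrt{n/m}$. If $U^*$ has cotype $q$, then (3.9) gives $l\le Cm^{q/2}$. Compose $\beta$ with the orthogonal projection onto the complement of this family. The bounds (3.9) persist, and now $\|\beta\|\le\sqrt{n/m}$. The trace changes by at most $C\sqrt{ln}$, so
$$\tau:=n^{-1}\operatorname{tr}(\alpha^*\beta)\ge1/2$$
for large $n$.

Let $\Gamma=G/\sqrt n$, where $G$ is an $n\times m$ standard Gaussian matrix. Lemma 2.2(iii) gives $\mathbb E\|\beta\Gamma\|\le C$. The entries of $\Gamma^*\alpha^*\beta\Gamma-\tau I$ have mean zero and variance at most $2\|\alpha^*\beta\|_{HS}^2/n^2\le C/n$. Moreover, $\Gamma^*\Gamma\to I$ in probability as $n\to\infty$.

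For large $n$ and some realization, the operators $\alpha\Gamma:\ell_2^m\to U$ and $(\beta\Gamma)^*|_U:U\to\ell_2^m$ therefore have norms at most $C$, and their product is within $1/4$ of $\tau I$. The inverse of the product has norm at most $4$. As $m$ was arbitrary, this contradicts (C4). □

**Lemma 3.5.** *Assume (C1)–(C4) with $\omega(s)=Ls$. There are $k$ and $t_0$, depending only on $U,V,L$, such that for $t\ge t_0$ no points $u_0,\dots,u_k$, with $v_j=Fu_j$, satisfy*
$$\|u_j+Kv_j\|\le1/t,\qquad\|v_i-v_j\|\le2\qquad(0\le i,j\le k),$$
$$\operatorname{dist}\big(v_j,\operatorname{aff}\{v_0,\dots,v_{j-1}\}\big)\ge t^{-1/(3k)}\qquad(1\le j\le k).$$

*Proof.* Take $k$ from Lemma 3.4 with $\Lambda=4L^2$, and suppose such points exist. Put $s=t^{-1/(3k)}$ and $W=\operatorname{span}\{v_j-v_0\}$. Define the linear map $J:W\to U$ by $J(v_j-v_0)=u_j-u_0$. Let $(\bar u,\bar v)$ be the barycentre of the pairs $(u_j,v_j)$.

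If $w=\sum a_j(v_j-v_0)$, then $|a_k|\le\|w\|/s$, and removing the last term multiplies the norm by at most $3/s$. Repeating this gives $|a_j|\le(3/s)^k\|w\|$ for all $j$. Hence $(\bar u+Jw,\bar v+w)$ is a convex combination of the pairs whenever
$$\|w\|\le b:=\frac{(s/3)^k}{k(k+1)}.$$
Put $\gamma=1/(4(k+1))$. Since $b$ is a constant multiple of $t^{-1/3}$, Lemma 2.5 with $\tau=t^{-1/2}$ gives, for large $t$ and $\|w\|\le b$,
$$\|F(\bar u+Jw)-\bar v-w\|\le\gamma b,\qquad\|\bar u+Jw+K(\bar v+w)\|\le\gamma b.$$
The second inequality implies $\|J\|\le L+2\gamma\le2L$.

Let $E\supset JW$ be a finite-dimensional subspace of $U$. Mollify $F(\bar u+\cdot)$ on $E$ to obtain a smooth $L$-Lipschitz mapping $\Phi:E\to V$ within $\gamma b$ of it. With $\psi(w)=(b-\|w\|)_+$, define
$$T_E=\frac{\int_W\psi(w)\,D\Phi(Jw)\,dw}{\int_W\psi(w)\,dw}.$$
Then $\|T_E\|\le L$. The error $e(w)=\Phi(Jw)-\bar v-w$ has norm at most $2\gamma b$ on $bB_W$. For $z\in W$ we have $|\partial_z\psi|\le\|z\|$, while $\int\psi=b\operatorname{vol}(bB_W)/(k+1)$. Integration by parts gives
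$$\|T_EJz-z\|=\frac{\|\int(\partial_z\psi)\,e\|}{\int\psi}\le2\gamma(k+1)\|z\|=\tfrac12\|z\|.$$

Take a pointwise weak\* cluster point of $T_E$ as $E$ increases. It is a linear $T:U\to U^*$ with $\|T\|\le L$ and $\|TJz-z\|\le\|z\|/2$. Thus $J$ is injective and $\|TJz\|\ge\|Jz\|/(4L)$. The operator $4LT$ contradicts Lemma 3.4. □

For $L$-Lipschitz mappings, let $S(t)$ be the least worst-case cost of a deterministic $(r,r/t)$-search. It is finite by Theorem 3.1, nondecreasing in $t$, and independent of $r$ by scaling. The next algorithm uses searches of this cost to obtain a more accurate one.

---

**Algorithm 3.3**

**Initialization:** Let $\operatorname{diam}Q\le1$. Take $k$ from Lemma 3.5, let $t$ be large, and put $s=t^{-1/(3k)}$ and $j=0$. Stop whenever $Q\cap P$ becomes empty.

**Step 1:** Perform a $(1,1/t)$-search of $Q\cap P$. If it returns $u_j$, put $v_j=Fu_j$ and $A_j=\operatorname{aff}\{v_0,\dots,v_j\}$.

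**Step 2:** While $\operatorname{dist}(A_j,Q\cap P)<2s$, take the centroid $a$ of
$$D=\{x\in A_j:\operatorname{dist}(x,Q\cap P)\le3s\}$$
and perform an $(8s,8s/t)$-search of $Q\cap B(a,4s)$. If it returns a point, return that point.

**Step 3:** Increase $j$ by one and return to Step 1.

---

**Theorem 3.2.** *Assume (C1)–(C4) with $\omega(s)=Ls$. Then*
$$S(t)\le\exp\big(C(\log\log t)^2\big)\qquad(t\ge16),$$
*where $C$ depends only on $U,V,L$.*

*Proof.* Take $t\ge t_0$ so large that $s\le1/6$. During Step 2, the convex set $D$ has diameter at most $2$ and contains a ball of $A_j$ of radius $s$. If $Q\cap B(a,4s)$ is eliminated, the new set $D$ omits $a$. By Lemma 2.3, its volume in $A_j$ is at most $1-1/e$ times the previous one. So Step 2 makes at most $1+3j\log(2/s)$ calls. This also holds for $j=0$, when $A_j$ is a point.

When Step 2 ends, $Q\cap P$ is at distance at least $2s$ from $A_j$. The next point $v_{j+1}$ is then at distance at least $2s-1/t\ge s$ from $A_j$. All the $v_j$ lie within $1/t$ of $Q$, so their diameter is at most $2$. By Lemma 3.5, Step 1 cannot produce $v_k$.

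Algorithm 3.3 is therefore a $(1,8s/t)$-search that uses $O(\log t)$ searches of cost $S(t)$. For all sufficiently large $t$, it follows that
$$S\big(t^{1+1/(4k)}\big)\le C(\log t)\,S(t).$$
Starting from a fixed value, $O(\log\log t)$ applications of this inequality reach $t$. Each multiplies the cost by $O(\log t)$. □

We turn to lower bounds. They need no lattice structure.

**Theorem 3.3.** *Let $X$ be a real Banach space.*

(i) *If neither $X$ nor $X^*$ has finite cotype, then $N_X(L,t)=\infty$ whenever $L$ and $t$ exceed an absolute constant.*

(ii) *If $X$ contains uniformly complemented Euclidean spaces, then $N_X(L,t)\ge ct$ for all sufficiently large $L$ and $t$, where $c>0$ depends only on $X$.*

*Both statements hold even when $F$ is required to be affine and $K$ linear.*

*Proof.* Let $D$ be a finite-dimensional normed space. Suppose $i:D\oplus_2D^*\to X$ and $q:X\to D\oplus_2D^*$ satisfy $qi=I$. For a monotone $A:D\to D^*$, put
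$$F_0(x,y)=(Ax-y,\,x),\qquad K_0(a,b)=(-b,\,a),\qquad F=q^*F_0q,\qquad K=iK_0i^*.$$
Then $F$ and $K$ are monotone, with Lipschitz constants at most $\|q\|^2(1+\operatorname{Lip}A)$ and $\|i\|^2$. If $qu=(x,y)$, then
$$q(u+KFu)=(0,Ax).\tag{3.10}$$
If $Ax^*=0$, then $i(x^*,0)$ solves (1.1). A method for (1.1) therefore gives a method for $Ax=0$ with no more evaluations. We use
$$A(x,x')=(-M^Tx',\,Mx-b),\tag{3.11}$$
which is monotone for every square matrix $M$. With $D$ Euclidean, Lemma 2.4 proves (ii).

For (i), we first obtain $i$ and $q$ for $D=\ell_1^n$, with absolute bounds on their norms. By Lemma 2.2(i), there is $j:\ell_\infty^n\to X^*$ with $\|a\|\le\|ja\|\le2\|a\|$. Put $q_1=j^*|_X$. The closure of $q_1B_X$ contains the unit ball of $\ell_1^n$. Lifting the basis vectors gives $i_1$ with $q_1i_1=I$ and $\|i_1\|\le2$.

The space $\ker q_1$ also fails to have finite cotype, so there is an embedding $i_2:\ell_\infty^n\to\ker q_1$ with the same bounds as $j$. Extend its inverse coordinatewise to a contraction $p:X\to\ell_\infty^n$. Then
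$$i(x,y)=i_1x+i_2y,\qquad q=\big(q_1,\,p(I-i_1q_1)\big)$$
are the required operators.

It remains to defeat every method for (3.11) on $\ell_1^d\oplus_1\ell_1^d$. Count its output as a last query, and let $N$ be the number of queries. Put $m=2N^2$, $d=m^N$ and $b=\mathbf 1=(1,\dots,1)$.

We use the following observation. *If $E\subset\ell_1^d$ has dimension at most $N$ and $m$ divides $|J|$, then there are $J'\subset J$ with $|J'|=|J|/m$ and a vector $s$ annihilating $E$ such that $s=1$ on $J'$ and $|s|\le1/N$ elsewhere.* Indeed, an Auerbach basis of $E$ gives a vector $\mu\ge0$ with $\|\mu\|_1\le N$ and $|x|\le\|x\|_1\mu$ for $x\in E$. Among $m$ equal parts of $J$, some part $J'$ has $\mu$-mass at most $1/(2N)$. Hence
$$\Big|\sum_{j\in J'}x_j\Big|\le\frac1N\sum_{j\notin J'}|x_j|\qquad(x\in E),$$
and the Hahn–Banach theorem supplies the coordinates of $s$ outside $J'$.

Start with $I_0=J_0=\{1,\dots,d\}$ and $s_0=z_0=\mathbf 1$. After the $l$-th query $(x_l,x_l')$, use the observation to choose $J_l\subset J_{l-1}$ and $s_l$ annihilating $x_1,\dots,x_l$. In the same way choose $I_l\subset I_{l-1}$ and $z_l$ annihilating $x_1',\dots,x_l'$. Answer the query using
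$$M_l=\mathbf 1\mathbf 1^T+\sum_{k=1}^lz_{k-1}(s_k-s_{k-1})^T.$$
The terms with $k>l$ annihilate $x_l$, and their transposes annihilate $x_l'$. So $M=M_N$ is consistent with every answer.

In each coordinate, the sequence $(s_k)$ has total variation at most $3$. Thus the entries of $M$ are bounded by $4$, and $A$ is $4$-Lipschitz. For $j\in J_N$ we have $Me_j=\mathbf 1$, so $A$ has a zero of norm one. Each row of $M$ with index in $I_N$ equals $s_N^T$. Consequently $\|Mx_l-\mathbf 1\|_\infty\ge1$ for every $l$, including the output. By (3.10), this proves (i). □

Combining these results gives the classification.

**Theorem 3.4.** *Let $X$ be a real Banach lattice. Then $N_X(\omega,R,\varepsilon)<\infty$ for every modulus $\omega$ and all $R,\varepsilon>0$ if and only if $X$ or $X^*$ has finite cotype. Moreover, exactly one of the following cases occurs.*

(A) *Neither $X$ nor $X^*$ has finite cotype. Then $N_X(L,t)=\infty$ for all sufficiently large $L$ and $t$.*

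(B) *One of them has finite cotype, and $X$ contains uniformly complemented Euclidean spaces. Then $N_X(L,t)\le Ct^a$ for all $L,t\ge1$, and $N_X(L,t)\ge ct$ for all sufficiently large $L$ and $t$.*

(C) *One of them has finite cotype, and $X$ does not contain uniformly complemented Euclidean spaces. Then $N_X(L,t)\le\exp(C(\log\log t)^2)$ for all $L\ge1$ and $t\ge16$.*

*The constants depend only on $X$ and $L$.*

*Proof.* The lower bounds are Theorem 3.3. For the upper bounds, let $u^*$ be a solution with $\|u^*\|\le R$.

If $X^*$ has finite cotype, take $(U,V)=(X,X^*)$ and $Q=B(F0,\omega(R))$. This set contains $Fu^*$, so by (3.4) it cannot be eliminated. A search with $\rho=\min\{\varepsilon,1\}$ returns the required point.

If $X$ has finite cotype, take $(U,V)=(X^*,X)$ with the monotone mappings $\widetilde F=K$ and $\widetilde Kx=-F(-x)$. The new equation has the solution $Fu^*$, whose image under $\widetilde F$ is $-u^*$. A search of $Q=B(0,R)$ therefore returns $v$ with $\|v-F(-Kv)\|\le\rho$. The point $u=-Kv$ satisfies $\|u+KFu\|\le\omega(\rho)$. Choose $\rho\le1$ with $\omega(\rho)\le\varepsilon$.

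In the Lipschitz case we scale so that $\varepsilon=1$, and both searches can be made with $r/\rho=2Lt$. Theorems 3.1 and 3.2 give the stated bounds. □

**Remark 3.1.** The point returned has norm bounded in terms of $\omega$ and $R$ alone. In the first case $\|Fu-Fu^*\|\le2\omega(R)+1$, so $\|u-u^*\|\le1+\omega(2\omega(R)+1)$. In the second case $\|u\|\le R+1$.

## 4. Application

### 4.1. Split equality Hammerstein type equation problems

We now treat the problem introduced in [2]. The coupling space is arbitrary, and the coupling operators are regarded as known.

**Theorem 4.1.** *For $j=1,2$, let $X_j$ be a real Banach lattice such that $X_j$ or $X_j^*$ has finite cotype. Let $F_j:X_j\to X_j^*$ and $K_j:X_j^*\to X_j$ be monotone with modulus $\omega$, and let $T_j:X_j\to Z$ be linear contractions into a Banach space. Suppose that*
$$u+K_1F_1u=0,\qquad p+K_2F_2p=0,\qquad T_1u=T_2p$$
*has a solution $(u^*,p^*)$ with $\|u^*\|,\|p^*\|\le R$. Then a deterministic method finds $(u,p)$ with all three residuals at most $\varepsilon$. Its number of evaluations is bounded in terms of $X_1,X_2,\omega,R,\varepsilon$.*

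*Proof.* Let $R_1$ be the bound of Remark 3.1 for the modulus $\omega'(s)=\omega(s)+s$. Call a point of $X_j$ *good* if its norm is at most $R_1$ and its residual in the $j$-th equation is at most $\rho$. By Lemma 2.5, we can fix $\rho\le\varepsilon/16$ so small that
$$\|\bar u+K_j\bar v\|\le\varepsilon/16,\qquad\|\bar u+K_jF_j\bar u\|\le\varepsilon\tag{4.1}$$
for every convex combination $(\bar u,\bar v)$ of pairs $(u,F_ju)$ with $u$ good.

Given $a_1,\dots,a_{n-1}\in B_{X_1^*}$, we first show how to produce, at a cost bounded in terms of $n$ and the data, a finite list containing a good point $u$ with
$$\langle a_i,u-u^*\rangle\le\varepsilon/4\qquad(i<n).\tag{4.2}$$
For each choice of $\alpha_i\in(\varepsilon/8)\mathbb Z\cap[-R,R+\varepsilon/8]$, apply the method of Theorem 3.4, with tolerance $\delta$, to $K_1$ and
$$F'u=F_1u+\frac1n\sum_{i<n}\big(\langle a_i,u\rangle-\alpha_i\big)_+a_i.$$
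This mapping is monotone with modulus $\omega'$. Discard the runs that return no point.

For one choice we have $0\le\alpha_i-\langle a_i,u^*\rangle\le\varepsilon/8$ for all $i$. Then $u^*$ solves the modified equation. By (3.4), the output of that run satisfies
$$\frac1n\sum_{i<n}\big(\langle a_i,u\rangle-\alpha_i\big)_+^2\le\langle F'u-F'u^*,u+K_1F'u\rangle\le\omega'(R_1+R)\,\delta.$$
For sufficiently small $\delta$ this gives (4.2). It also makes $F'u-F_1u$ small enough for $u$ to be good. The same construction applies in $X_2$.

Now proceed in rounds. Before round $n$ we have $\zeta_1,\dots,\zeta_{n-1}\in B_{Z^*}$. Form the lists for the functionals $T_1^*\zeta_i$ and $-T_2^*\zeta_i$. By testing their members, we find good points $u_n,p_n$ with
$$\langle\zeta_i,T_1u_n-T_2p_n\rangle\le\varepsilon/2\qquad(i<n).$$
If a convex combination of $(u_1,p_1),\dots,(u_n,p_n)$ satisfies $\|T_1u-T_2p\|\le\varepsilon$, return it. Its other residuals are controlled by (4.1). Otherwise separation gives $\zeta_n\in B_{Z^*}$ with $\langle\zeta_n,T_1u_i-T_2p_i\rangle\ge\varepsilon$ for all $i\le n$.

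For $i<n<l$, at least one of
$$\langle T_1^*\zeta_n,u_i-u_l\rangle\quad\text{and}\quad\langle-T_2^*\zeta_n,p_i-p_l\rangle$$
is at least $\varepsilon/4$. Suppose the number of rounds has no uniform bound. Apply Ramsey's theorem to these triples, and keep every second index of a homogeneous set. This gives arbitrarily long $(\varepsilon/4)$-chains of good points in one of the two spaces, say $X_1$.

By (4.1), their images under $F_1$ are $\theta$-chains for any fixed $\theta>0$ with $\omega(\theta)<\varepsilon/8$. Their images under $K_1F_1$ are $(\varepsilon/8)$-chains. The first conclusion contradicts Lemma 3.2 if $X_1^*$ has finite cotype. The second contradicts Lemma 3.2, applied to $K_1$, if $X_1$ has finite cotype. □

### 4.2. Common solutions

**Corollary 4.1.** *Let $X$ be a real Banach lattice such that $X$ or $X^*$ has finite cotype. Suppose that two monotone Hammerstein type equations on $X$, with modulus $\omega$, have a common solution of norm at most $R$. Then a point with both residuals at most $\varepsilon$ can be found with a number of evaluations depending only on $X,\omega,R,\varepsilon$.*

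*Proof.* Apply Theorem 4.1 with $T_1=T_2=I$ and tolerance $\delta$. Both residuals at $u$ are at most $2\delta+\omega(\omega(\delta))$. □

## 5. Examples

**Example 5.1.** Every $L^1$-space has cotype $2$. The space $C(\Omega)$, for compact Hausdorff $\Omega$, does not contain uniformly complemented Euclidean spaces. Indeed, an operator from $C(\Omega)$ to a Hilbert space has $2$-summing norm at most twice its norm, while the identity of $\ell_2^n$ has $2$-summing norm $\sqrt n$ [7]. Hence $C(\Omega)$, $L^\infty$, $L^1$ and $c_0$ belong to case (C).

An equation on $\ell_\infty^d$ or $\ell_1^d$ extends to $c_0$ or $\ell_1$ by composition with the coordinate projection. So the bound in (C) holds on these spaces with a constant independent of $d$.

**Example 5.2.** Consider (1.2) as a system for an $\mathbb R^m$-valued $u$ on a $\sigma$-finite measure space, with $w$ bounded. Let $k$ be a bounded measurable matrix kernel with nonnegative quadratic form. Let $f$ be a Carathéodory function with $f(\cdot,0)$ integrable, such that $f(y,\cdot)$ is monotone with a Lipschitz constant integrable in $y$. Then
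$$Fu=f(\cdot,u(\cdot)),\qquad Kv=\int_\Omega k(\cdot,y)v(y)\,dy-w$$
are Lipschitz and satisfy (C1)–(C4) with $(U,V)=(L^\infty,L^1)$. If a solution of norm at most $R$ exists, Theorem 3.2 gives the bound in (C) for the residual in the supremum norm. The kernel need not be symmetric, and $f(y,\cdot)$ need not be a gradient.

**Example 5.3.** Infinite-dimensional $L^p$ spaces with $1<p<\infty$ belong to case (B), as does the nonreflexive space $L^1(0,1;L^2)$. The separable reflexive lattice
$$\Big(\sum_{n\ge1}\ell_1^n\oplus\ell_\infty^n\Big)_{\ell_2}$$
belongs to case (A). Thus no deterministic method for general reflexive spaces, as sought in [2], can have a complexity bound depending only on the space and on $\omega,R,\varepsilon$.

## 6. Conclusions

Among Banach lattices, finite cotype of the space or its dual is the exact condition for solving uniformly continuous monotone Hammerstein type equations with a number of evaluations known in advance. The same condition suffices for the split equality problem. For Lipschitz mappings, uniformly complemented Euclidean subspaces separate polynomial complexity from complexity below every power of $R/\varepsilon$. In this sense the equations are far easier in $L^1$, $L^\infty$ and $C(\Omega)$ than in Hilbert space.

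These results concern residuals and evaluations. They do not assert norm convergence of an iteration or bound arithmetic cost, and the constants obtained are not practical. The optimal exponent in case (B) is not determined here, nor is it known whether the bound in case (C) can be reduced to $O(\log t)$.
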